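\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\wt}{\widetilde}
\newcommand{\Lc}{\mathcal{L}}

\title{Converse Perturbation Theorems for Uniformly Close Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robustness results for sampled-data systems rest on the fact that certain small unbounded perturbations change a semigroup only slightly in operator norm. We prove a converse. Suppose that two strongly continuous semigroups on a Hilbert space are at distance at most $\epsilon<1$ on some interval $[0,\tau]$. Then, after a change of variables within $2\epsilon$ of the identity, their generators differ by a perturbation with relative bound at most $4\epsilon/(1-\epsilon)^2$. The threshold $1$ is optimal. Among Banach spaces with an unconditional basis, such a converse holds only for those isomorphic to a Hilbert space. On an arbitrary Banach space, a converse holds if the difference of the semigroups satisfies a Dini condition.
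\end{abstract}

\section{Introduction}
In this paper, we ask which generators produce semigroups that are close to a given semigroup in the uniform operator topology. The question arises in the robustness analysis of the sampled-data system
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+B_0Fx(k\tau)\qquad \forall t\in[k\tau,(k+1)\tau),~\forall k\in\mathbb{Z}_+.
\end{equation}
Here $A$ generates a strongly continuous semigroup $T(t)$ on a Banach space $X$, the operators $B_0$ and $F$ are bounded, and $\tau>0$. Let $\wt A$ generate a second semigroup $\wt T(t)$ on $X$. Wakaiki and Yamamoto \cite[Section~2]{WY} observed that the exponential stability of \eqref{eq:plant} survives the replacement of $A$ by $\wt A$ if
\begin{equation}\label{eq:close}
\|T(t)-\wt T(t)\|\le\epsilon\qquad\forall t\in[0,\tau]
\end{equation}
with $\epsilon$ small enough. They verified \eqref{eq:close} for $\wt A=A+D$ in two cases. In the first, $D$ is a small Miyadera-Voigt perturbation. In the second, $T(t)$ is analytic and
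\begin{equation}\label{eq:rel}
\|Dx\|\le\alpha\|Ax\|+\beta\|x\|\qquad\forall x\in\dom(A)
\end{equation}
with small $\alpha,\beta$. Desch-Schappacher perturbations were treated later in \cite{W}, and a sufficient condition for contraction semigroups is given in \cite{Ves}.

Does \eqref{eq:close} force $\wt A$ to be a small relatively bounded perturbation of $A$? Taken literally, it does not, since a slight change of the state variable can move the domain of the generator. Such a change does not affect stability, so we allow for it.

\begin{definition}[Matching transformation]
An invertible operator $W\in\Lc(X)$ is a \emph{matching transformation} for $(A,\wt A)$ if $W\dom(A)=\dom(\wt A)$. In that case we set $D_W:=W^{-1}\wt AW-A$ on $\dom(A)$.
\end{definition}

In the variable $z=W^{-1}x$, the perturbed system has generator $A+D_W$, input operator $W^{-1}B_0$, and feedback operator $FW$. The first theorem shows that on a Hilbert space the answer is now affirmative, with no assumption on the semigroups other than \eqref{eq:close}.

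\begin{theorem}\label{thm:H}
Let $X$ be a Hilbert space, and suppose that \eqref{eq:close} holds with $0<\epsilon<1$. Set $M:=\sup_{0\le t\le\tau}\|T(t)\|$ and $w:=\tau^{-1}\log(2M+2)$. Then $(A,\wt A)$ has a matching transformation $W$ such that
\[
\|W-I\|\le\frac{2\epsilon}{1+\epsilon^2},\qquad
\|D_Wx\|\le\frac{4\epsilon}{(1-\epsilon)^2}\big(\|Ax\|+w\|x\|\big)\quad\forall x\in\dom(A).
\]
\end{theorem}

For $\epsilon=1$ there may be no matching transformation, and the order $\epsilon$ of the relative bound cannot be improved (Example~\ref{ex:sharp}). For analytic semigroups on a Hilbert space, Theorem~\ref{thm:H} and \cite{WY} together describe uniform convergence completely in terms of generators (Corollary~\ref{cor:analytic}).

The second theorem shows that the Hilbert space structure is essential.

\begin{theorem}\label{thm:B}
Suppose that the Banach space $X$ has an infinite-dimensional complemented subspace that has an unconditional basis and is not isomorphic to $\ell^2$. Then there is an exponentially stable analytic semigroup $T(t)$ on $X$ with the following property. For every $\epsilon>0$, there is an exponentially stable analytic semigroup $\wt T(t)$ such that
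\[
\sup_{t\ge0}\|T(t)-\wt T(t)\|\le\epsilon,\qquad \lim_{t\downarrow0}\|T(t)-\wt T(t)\|=0,
\]
and $(A,\wt A)$ has no matching transformation.
\end{theorem}

Hence the existence of matching transformations for uniformly close semigroups characterizes Hilbert spaces, up to isomorphism, among spaces with an unconditional basis. Theorem~\ref{thm:B} also applies to $L^p(\mathbb{R}^n)$ for $1\le p<\infty$, $p\ne2$, and to $C[0,1]$, which contain complemented copies of $\ell^p$ and $c_0$, respectively. The third theorem gives a substitute for Theorem~\ref{thm:H} on all Banach spaces.

\begin{theorem}\label{thm:D}
Let $X$ be a Banach space, and suppose that
\begin{equation}\label{eq:dini}
\int_0^\tau\|T(t)-\wt T(t)\|\,\frac{dt}{t}<\infty.
\end{equation}
For every $\alpha>0$, there is a matching transformation $W$ such that $\|W-I\|\le\alpha$ and $D_W$ satisfies \eqref{eq:rel} for some $\beta$.
\end{theorem}

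Example~\ref{ex:dini} gives a family of semigroups in which a matching transformation exists exactly when \eqref{eq:dini} holds.

The closest earlier results concern groups. Buchholz and Roberts \cite{BR} and Bratteli, Herman, and Robinson \cite{BHR} showed that the generators of sufficiently close groups differ by a similarity and a bounded perturbation. The similarity is an average of $\wt T(t)T(-t)$, which is not available for semigroups, and for semigroups the conclusion is false (Example~\ref{ex:sharp}). The classical comparison theorems for semigroups assume $\|T(t)-\wt T(t)\|=O(t)$; see \cite{Rob} and Section~III.3.b of \cite{EN}. We know of no earlier description of $\wt A$ for general semigroups under \eqref{eq:close} alone. For $A=0$, Theorem~\ref{thm:H} contains the zero-one law, by which $\limsup_{t\downarrow0}\|\wt T(t)-I\|<1$ forces $\wt A$ to be bounded. The theorem is also analogous to the similarity theorems of Lance \cite{Lance} and Davidson \cite{Dav} for close nests of subspaces.

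To prove Theorems~\ref{thm:H} and \ref{thm:D}, we write the difference of two resolvents $R$, $\wt R$ of the generators as $Y_1R+\wt RY_2$ with small $Y_1,Y_2$. On a Hilbert space, we derive a sharp inequality for this difference and apply a known decomposition of sesquilinear forms \cite{ElM}. On a Banach space, we use an integral formula. The proof of Theorem~\ref{thm:B} borrows the use of multipliers on Schauder decompositions from Kalton and Lancien \cite{KL}, and the pairing of vectors of a nonsymmetric basis from Fackler \cite{Fac}. Those papers concern maximal regularity.

Section~2 collects three lemmas. We prove Theorem~\ref{thm:H} in Section~3, and Theorems~\ref{thm:B} and \ref{thm:D} in Section~4. Section~5 treats perturbed boundary conditions and diffusion coefficients.

\paragraph*{Notation and terminology}
All spaces are complex, and all semigroups are strongly continuous. We write $\mathbb{Z}_+=\{0,1,2,\dots\}$, and $\Lc(X)$ stands for the bounded operators on $X$. For $\lambda$ in the resolvent set $\varrho(A)$, we put $R(\lambda,A):=(\lambda I-A)^{-1}$. On a Hilbert space, the inner product is linear in its first argument, and $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace norm and the Hilbert-Schmidt norm. The symbol $\mathbb{E}$ denotes the average over independent random signs $\sigma_k=\pm1$.

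\section{Preliminaries}
We first extend \eqref{eq:close} to the half-line.

\begin{lemma}\label{lem:rescale}
Suppose that \eqref{eq:close} holds with $\epsilon\le1$, and define $M$ and $w$ as in Theorem~\ref{thm:H}. Then $e^{-wt}T(t)$ and $e^{-wt}\wt T(t)$ are exponentially stable, and $e^{-wt}\|T(t)-\wt T(t)\|\le\epsilon$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Both semigroups are bounded by $N:=M+1$ on $[0,\tau]$. Let $k\tau\le t<(k+1)\tau$ and $s:=t/(k+1)$. Then $e^{-wt}\le(2N)^{-k}$, so both rescaled semigroups have norm at most $N2^{-k}$ at time $t$. A telescoping sum gives
\[
\|T(s)^{k+1}-\wt T(s)^{k+1}\|\le(k+1)N^k\epsilon\le(2N)^k\epsilon.\qedhere
\]
\end{proof}

The next lemma describes matching transformations through resolvents.

\begin{lemma}\label{lem:match}
Let $A,\wt A$ be closed operators on a Banach space $X$, and let $w\ge0$ belong to $\varrho(A)\cap\varrho(\wt A)$. Set $R:=R(w,A)$ and $\wt R:=R(w,\wt A)$.
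\begin{itemize}
\item[(a)] An invertible $W\in\Lc(X)$ is a matching transformation if and only if $WR=\wt RV$ for some invertible $V\in\Lc(X)$.
\item[(b)] Suppose that $\wt R-R=Y_1R+\wt RY_2$ with $\|Y_1\|,\|Y_2\|\le\kappa<1$. Then $W:=I+Y_1$ and $V:=I-Y_2$ satisfy the condition in (a), and
\[
\|D_Wx\|\le\frac{2\kappa}{1-\kappa}\big(\|Ax\|+w\|x\|\big)\qquad\forall x\in\dom(A).
\]
\end{itemize}
\end{lemma}
\begin{proof}
If $W$ is matching, then $V:=(wI-\wt A)WR$ is a closed bijection of $X$, and hence is invertible in $\Lc(X)$. The converse follows by comparing ranges.

In (b), the operators $W$ and $V$ are invertible and $WR=\wt RV$. Thus $(wI-\wt A)W=V(wI-A)$ on $\dom(A)$, which gives
\[
D_W=W^{-1}(W-V)(wI-A).
\]
The estimate follows from $\|W^{-1}\|\le1/(1-\kappa)$ and $\|W-V\|\le2\kappa$.
\end{proof}

The last lemma is a case of the two-term decomposition of forms in \cite{ElM}; the method goes back to Pisier and Shlyakhtenko \cite{PS}. We include a proof because we need the exact constant.

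\begin{lemma}\label{lem:split}
Let $X$ be a Hilbert space, and let $E,R,\wt R\in\Lc(X)$ with $R$ and $\wt R^*$ injective. If
\begin{equation}\label{eq:two}
|\langle Eu,v\rangle|\le\kappa\big(\|Ru\|\,\|v\|+\|u\|\,\|\wt R^*v\|\big)\qquad\forall u,v\in X,
\end{equation}
then $E=Y_1R+\wt RY_2$ for some $Y_1,Y_2\in\Lc(X)$ of norm at most $\kappa$.
\end{lemma}
\begin{proof}
Let $Z\in\Lc(X)$ have finite rank $n\ge1$. Consider factorizations $Z=\Phi\Psi^*$ with $\Phi,\Psi:\mathbb{C}^n\to X$. Given one such pair, every other has the form $(\Phi G,\Psi(G^*)^{-1})$ with an invertible matrix $G$.

The singular value decomposition of the rank $n$ operator $RZ$ gives $RZ=\Phi_1\Psi^*$ with $\|\Phi_1\|_2\|\Psi\|_2=\|RZ\|_1$. Since $\ran\Phi_1=R(\ran Z)$ and $R$ is injective, we have $\Phi_1=R\Phi$ with $Z=\Phi\Psi^*$. The same argument for $\wt R^*Z^*$ gives a second factorization of $Z$. Hence, for some invertible $G$,
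\[
\|R\Phi\|_2\|\Psi\|_2=\|RZ\|_1,\qquad
\|\Phi G\|_2\|\wt R^*\Psi(G^*)^{-1}\|_2=\|Z\wt R\|_1.
\]
Write $G=U_1\diag(s_j)U_2$ with $U_1,U_2$ unitary and $s_j>0$, so that $(G^*)^{-1}=U_1\diag(s_j^{-1})U_2$. Let $u_j$ and $v_j$ be the columns of $\Phi U_1$ and $\Psi U_1$. Then $Z=\sum_j\langle\cdot,v_j\rangle u_j$, and the Cauchy-Schwarz inequality yields
\[
\sum_j\|Ru_j\|\,\|v_j\|\le\|RZ\|_1,\qquad
\sum_j\|s_ju_j\|\,\|s_j^{-1}\wt R^*v_j\|\le\|Z\wt R\|_1.
\]
By \eqref{eq:two}, we obtain $|\tr(EZ)|\le\kappa(\|RZ\|_1+\|Z\wt R\|_1)$.

The Hahn-Banach theorem extends the functional $(RZ,Z\wt R)\mapsto\tr(EZ)$ to the $\ell^1$-sum of two copies of the trace class. By trace duality, there are $Y_1,Y_2$ of norm at most $\kappa$ such that $\tr(EZ)=\tr(Y_1RZ)+\tr(Y_2Z\wt R)$ for all $Z$ of finite rank. This means that $E=Y_1R+\wt RY_2$.
\end{proof}

\section{Hilbert spaces and relatively bounded perturbations}
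We deduce Theorem~\ref{thm:H} from a result that uses only the resolvents on a half-line.

\begin{theorem}\label{thm:res}
Let $A,\wt A$ be closed, densely defined operators on a Hilbert space $X$ with $[0,\infty)\subset\varrho(A)\cap\varrho(\wt A)$. Suppose that $0<\epsilon<1$ and
\begin{equation}\label{eq:res}
\lambda\|R(\lambda,\wt A)-R(\lambda,A)\|\le\epsilon\qquad\forall\lambda>0.
\end{equation}
Then there are a matching transformation $W$ and an invertible $V\in\Lc(X)$ such that $\wt AW=VA$ and
\[
\|W-I\|,~\|V-I\|\le\kappa:=\frac{2\epsilon}{1+\epsilon^2}.
\]
\end{theorem}
\begin{proof}
For $x\in\dom(A)$ and $y\in\dom(\wt A^*)$, set
\[
d:=\langle x,\wt A^*y\rangle-\langle Ax,y\rangle.
\]
Expanding the right-hand sides, we see that for every $\lambda\ge0$,
\begin{align}
d&=\big\langle[R(\lambda,\wt A)-R(\lambda,A)](\lambda x-Ax),\ \lambda y-\wt A^*y\big\rangle,\label{eq:d1}\\
2\lambda d&=\langle\lambda x-Ax,\lambda y+\wt A^*y\rangle-\langle\lambda x+Ax,\lambda y-\wt A^*y\rangle.\label{eq:d2}
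\end{align}
Let $\lambda>0$, and define $p_\pm\ge0$ by
\[
p_\pm^2:=\|\lambda x\pm Ax\|^2+\|\lambda y\pm\wt A^*y\|^2.
\]
From \eqref{eq:res} and \eqref{eq:d1} we obtain $2\lambda|d|\le\epsilon p_-^2$. From \eqref{eq:d2} and the Cauchy-Schwarz inequality we obtain $2\lambda|d|\le p_-p_+$. Since $(p_+-\epsilon p_-)^2\ge0$, it follows that
\[
p_-^2+p_+^2\ge(1-\epsilon^2)p_-^2+2\epsilon p_-p_+\ge\frac{1+\epsilon^2}{\epsilon}\,2\lambda|d|.
\]
By the parallelogram law, this becomes
\[
|d|\le\frac{\kappa}{2}\Big(\lambda\|x\|^2+\frac{\|Ax\|^2}{\lambda}+\lambda\|y\|^2+\frac{\|\wt A^*y\|^2}{\lambda}\Big).
\]
Replacing $(x,y)$ by $(sx,y/s)$ with $s>0$ does not change $d$. With $a:=\lambda s^2$ and $b:=s^2/\lambda$, we therefore have
\[
|d|\le\frac{\kappa}{2}\Big(a\|x\|^2+\frac{\|\wt A^*y\|^2}{a}+b\|Ax\|^2+\frac{\|y\|^2}{b}\Big).
\]
Every pair $a,b>0$ arises in this way. Taking the infimum gives
\begin{equation}\label{eq:key}
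|d|\le\kappa\big(\|x\|\,\|\wt A^*y\|+\|Ax\|\,\|y\|\big).
\end{equation}

Put $R:=R(0,A)$ and $\wt R:=R(0,\wt A)$, and take $x=Ru$ and $y=\wt R^*v$ with $u,v\in X$. By \eqref{eq:d1} with $\lambda=0$, the inequality \eqref{eq:key} is exactly \eqref{eq:two} for $E=\wt R-R$. Since $\kappa<1$, Lemma~\ref{lem:split} and Lemma~\ref{lem:match}(b) with $w=0$ give the required $W$ and $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H}]
By Lemma~\ref{lem:rescale} and the Laplace transform formula for resolvents, the operators $A-wI$ and $\wt A-wI$ satisfy the assumptions of Theorem~\ref{thm:res}. Hence $WR(w,A)=R(w,\wt A)V$ with $\|W-I\|,\|V-I\|\le\kappa$. Now apply Lemma~\ref{lem:match}(b) with $Y_1=W-I$ and $Y_2=I-V$, and note that $2\kappa/(1-\kappa)=4\epsilon/(1-\epsilon)^2$.
\end{proof}

For analytic semigroups, we obtain an equivalence.

\begin{corollary}\label{cor:analytic}
Let $A$ generate an analytic semigroup $T(t)$ on a Hilbert space, let $A_n$ generate semigroups $T_n(t)$ on the same space, and let $\tau>0$. The following are equivalent:
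\begin{itemize}
\item[(a)] $\sup_{0\le t\le\tau}\|T_n(t)-T(t)\|\to0$ as $n\to\infty$.
\item[(b)] For all large $n$, we have $A_n=W_n(A+D_n)W_n^{-1}$, where $\|W_n-I\|\to0$ and $D_n$ satisfies \eqref{eq:rel} with constants $\alpha_n,\beta_n\to0$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:H} shows that (a) implies (b). By Theorem~4.3 of \cite{WY}, for every $\epsilon>0$ there are $\alpha,\beta>0$ such that, under \eqref{eq:rel}, the operator $A+D$ generates a semigroup $T_D(t)$ within $\epsilon$ of $T(t)$ on $[0,\tau]$. Under (b) we have $T_n(t)=W_nT_{D_n}(t)W_n^{-1}$, and (a) follows.
\end{proof}

Analyticity cannot be dropped in the implication from (b) to (a); see Example~4.4 of \cite{WY}. We end this section by examining the constants.

\begin{example}\label{ex:sharp}
{\sf (a)} On $\ell^2$, let $A:=-\diag(n)$ and $\wt A:=-\diag(n^2)$. Then \eqref{eq:close} holds with $\epsilon=1$. The operator $R(0,\wt A)$ is of trace class and $R(0,A)$ is not. By Lemma~\ref{lem:match}(a), no matching transformation exists.

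{\sf (b)} On $\ell^2$, let $A:=-\diag(4^n)$ and $\wt A:=(1+\epsilon)A$ with $0<\epsilon<1$. Then \eqref{eq:close} holds, since $0\le e^{-s}-e^{-(1+\epsilon)s}\le\epsilon se^{-s}\le\epsilon$ for $s\ge0$. Let $W$ be any matching transformation, and let $D_W$ satisfy \eqref{eq:rel} with $\alpha<1$. The number $\mu:=-(1+\epsilon)4^n$ is an eigenvalue of $A+D_W$. For a unit eigenvector $x$,
\[
\epsilon4^n\le\|\mu x-Ax\|=\|D_Wx\|\le\alpha\|\mu x-Ax\|+\alpha|\mu|+\beta.
\]
Hence $(1-\alpha)\epsilon\le\alpha(1+\epsilon)+4^{-n}\beta$ for all $n$, and so $\alpha\ge\epsilon/(1+2\epsilon)$. In particular, $D_W$ is never bounded.

{\sf (c)} On $\mathbb{C}$, the numbers $A:=-(1-\epsilon)^2$ and $\wt A:=-(1+\epsilon)^2$ satisfy \eqref{eq:res}. The equation $\wt AW=VA$ forces $V/W=(1+\kappa)/(1-\kappa)$. Thus the constant $\kappa$ in Theorem~\ref{thm:res} is optimal for every $\epsilon\in(0,1)$.
\end{example}

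\section{Banach spaces and the Dini condition}
We now turn to Theorem~\ref{thm:B}. By a \emph{chain} we mean a sequence $(\Pi_n)_{n\in\mathbb{Z}_+}$ in $\Lc(X)$ that converges strongly to $I$ and satisfies $\Pi_m\Pi_n=\Pi_{\min\{m,n\}}$. Then $K:=\sup_n\|\Pi_n\|$ is finite. Given $1=\lambda_0<\lambda_1<\cdots$ with $\lambda_n\to\infty$, define $T(0):=I$ and
\begin{equation}\label{eq:mult}
T(z):=\sum_{n=0}^\infty\big(e^{-\lambda_nz}-e^{-\lambda_{n+1}z}\big)\Pi_n\qquad(\re z>0).
\end{equation}
The $n$th coefficient has modulus at most $|z|\int_{\lambda_n}^{\lambda_{n+1}}e^{-s\re z}ds$. Hence the series converges locally uniformly, and $\|T(z)\|\le K|z|e^{-\re z}/\re z$. The operator $T(z)$ acts as $e^{-\lambda_nz}$ on $\ran(\Pi_n-\Pi_{n-1})$, where $\Pi_{-1}:=0$, and these ranges span a dense subspace. Thus \eqref{eq:mult} is an exponentially stable analytic semigroup. This construction is standard; see \cite{KL,Fac}.

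A matching transformation for two such semigroups must be almost triangular.

\begin{lemma}\label{lem:tri}
Let $A$ and $\wt A$ generate the semigroups \eqref{eq:mult} of two chains $(\Pi_n)$ and $(\wt\Pi_n)$, with the same sequence $(\lambda_n)$. If $W$ is a matching transformation, then there is $C>0$ such that
\[
\|(I-\wt\Pi_n)W\Pi_n\|+\|(I-\Pi_n)W^{-1}\wt\Pi_n\|\le C\frac{\lambda_n}{\lambda_{n+1}}\qquad\forall n\in\mathbb{Z}_+.
\]
\end{lemma}
\begin{proof}
Let $K$ bound both chains, and put $R:=R(0,A)$ and $\wt R:=R(0,\wt A)$. Integrating \eqref{eq:mult} over $(0,\infty)$ and summing by parts, respectively, we obtain
\begin{align*}
(I-\wt\Pi_n)\wt R&=\sum_{m>n}(\lambda_m^{-1}-\lambda_{m+1}^{-1})(\wt\Pi_m-\wt\Pi_n),\\
-A\Pi_n&=\lambda_n\Pi_n-\sum_{m<n}(\lambda_{m+1}-\lambda_m)\Pi_m.
\end{align*}
These operators have norm at most $2K/\lambda_{n+1}$ and $2K\lambda_n$. Lemma~\ref{lem:match}(a) gives $W\Pi_n=WR(-A\Pi_n)=\wt RV(-A\Pi_n)$, which proves the bound for the first term. The bound for the second follows by exchanging $A$ and $\wt A$.
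\end{proof}

The geometry of $X$ enters only through the next lemma.

\begin{lemma}\label{lem:geo}
Let $X$ be as in Theorem~\ref{thm:B}. There are a chain $(P_k)$, bounded sequences $u_k,v_k\in X$ and $u_k^*,v_k^*\in X^*$, and numbers $\theta_k\in(0,1]$ tending to $0$, with the following properties for $k\ge1$:
\begin{itemize}
\item[(a)] The projection $Q_k:=P_k-P_{k-1}$ fixes $u_k$ and $v_k$, and $u_k^*Q_k=u_k^*$, $v_k^*Q_k=v_k^*$.
\item[(b)] $u_k^*(u_k)=v_k^*(v_k)=1$ and $u_k^*(v_k)=v_k^*(u_k)=0$.
\item[(c)] $\liminf_{k\to\infty}|v_k^*(Wu_k)|/\theta_k=0$ for every $W\in\Lc(X)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $P$ be a projection onto the complemented subspace $X_0$. Objects constructed on $X_0$ can be transferred to $X$ by replacing $P_k$ with $I-P+P_kP$ and composing the functionals with $P$. Hence we may assume that $X=X_0$.

For $W\in\Lc(X)$, write $c_k:=v_k^*(Wu_k)$. To obtain (c), it suffices to find disjoint nonempty finite sets $F_m$ and numbers $\eta_m\in(0,1]$ tending to $0$ such that
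\begin{equation}\label{eq:min}
\min_{k\in F_m}|c_k|\le\eta_m\|W\|\qquad\forall W\in\Lc(X),~\forall m\ge1.
\end{equation}
Indeed, we can then put $\theta_k:=\sqrt{\eta_m}$ for $k\in F_m$, and $\theta_k:=1/k$ for the remaining $k$.

\emph{Case 1: $X$ is isomorphic to neither $c_0$ nor $\ell^1$.}
We use a theorem of Lindenstrauss and Zippin \cite{LZ}; see also Proposition~5.5 of \cite{Fac}. It states that an infinite-dimensional space with an unconditional basis that is not isomorphic to $c_0$, $\ell^1$, or $\ell^2$ has a normalized unconditional basis $(e_n)$ that is not symmetric. After renorming, the basis is $1$-unconditional. Since it is not symmetric, the linear map $e_n\mapsto e_{\pi(n)}$ is unbounded for some permutation $\pi$.

Coloring each orbit of $\pi$ with three colors, we split the indices not fixed by $\pi$ into three sets $N$, each with $\pi(N)\cap N=\emptyset$. For one of these sets, say $\{n_1,n_2,\dots\}$, the map $e_{n_k}\mapsto e_{\pi(n_k)}$ is still unbounded. Put $u_k:=e_{n_k}$ and $v_k:=e_{\pi(n_k)}$, and let $u_k^*,v_k^*$ be their coordinate functionals. Partition the basis into blocks so that the $k$th block consists of $u_k$, $v_k$, and at most one other vector. Let $P_k$ be the coordinate projection onto the first $k$ blocks. Then (a) and (b) hold.

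The map $u_k\mapsto v_k$ remains unbounded when finitely many indices are removed. Hence there are disjoint finite sets $F_m$ and scalars $a_k$ with
\[
\Big\|\sum_{k\in F_m}a_kv_k\Big\|\ge m\Big\|\sum_{k\in F_m}a_ku_k\Big\|>0.
\]
With all sums taken over $F_m$, we have
\[
\sum_kc_ka_kv_k=\mathbb{E}\sum_j\sigma_jv_j^*\Big(W\sum_k\sigma_ka_ku_k\Big)v_j.
\]
By $1$-unconditionality,
\[
\min_{k\in F_m}|c_k|\,\Big\|\sum_ka_kv_k\Big\|\le\Big\|\sum_kc_ka_kv_k\Big\|\le\|W\|\,\Big\|\sum_ka_ku_k\Big\|.
\]
Thus \eqref{eq:min} holds with $\eta_m=1/m$.

\emph{Case 2: $X$ is isomorphic to $\ell^1$ or $c_0$.}
Let $p=1$ or $p=\infty$, respectively. We identify $X$ with the $\ell^1$-sum or the $c_0$-sum of the spaces
\[
L^p(\{-1,1\}^m)\oplus_p\ell^p_m\qquad(m\ge1),
\]
where the cube carries the uniform probability measure. Enumerate the pairs $(m,j)$ with $1\le j\le m$ lexicographically by $k=1,2,\dots$, and let $F_m$ consist of the indices belonging to $m$. Set $P_0:=0$. For $k=(m,j)$, let $P_k$ be the identity on the summands before the $m$th and zero on those after it. On the $m$th summand, let $P_k$ be the direct sum of the conditional expectation given the first $j$ coordinates of the cube and the projection onto the first $j$ unit vectors of $\ell^p_m$. This defines a chain of contractions.

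In the $m$th summand, let $r_j$ be the $j$th coordinate function on the cube, with the functional $r_j^*(f):=\int fr_j$. Let $e_j$ be the $j$th unit vector, with its coordinate functional $e_j^*$. Put $(u_k,v_k):=(r_j,e_j)$ if $p=1$ and $(u_k,v_k):=(e_j,r_j)$ if $p=\infty$, with the corresponding functionals. Then (a) and (b) hold.

For unimodular $\zeta_j$, orthogonality gives $\|\sum_j\zeta_jr_j\|_{L^1}\le\sqrt m$, while $(\zeta_j)$ has norm $1$ in $\ell^\infty_m$. Choosing unimodular $\zeta_k$ with $\zeta_kc_k=|c_k|$, we obtain for both values of $p$
\[
\sum_{k\in F_m}|c_k|=\mathbb{E}\Big(\sum_{k\in F_m}\sigma_k\zeta_kv_k^*\Big)\Big(W\sum_{k\in F_m}\sigma_ku_k\Big)\le\sqrt m\,\|W\|.
\]
Thus \eqref{eq:min} holds with $\eta_m=1/\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Take the objects of Lemma~\ref{lem:geo}. For $\delta>0$, set $\wt u_k:=u_k+\delta\theta_kv_k$. Define $\Pi_{2k}:=\wt\Pi_{2k}:=P_k$ for $k\ge0$, and
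\[
\Pi_{2k-1}:=P_{k-1}+u_k^*(\cdot)u_k,\qquad\wt\Pi_{2k-1}:=P_{k-1}+u_k^*(\cdot)\wt u_k
\]
for $k\ge1$. Both sequences are chains, by (a), (b), and the fact that $u_k^*(x)=u_k^*(Q_kx)\to0$ for every $x\in X$. Define $(\lambda_n)$ by $\lambda_0:=1$ and
\[
\lambda_n/\lambda_{n+1}=\theta_k^2/2\qquad\text{for }n\in\{2k-2,2k-1\}.
\]
Let $T(t)$ and $\wt T(t)$ be the corresponding semigroups \eqref{eq:mult}. Note that $T(t)$ does not depend on $\delta$. With $L:=\sup_k\|u_k^*\|\,\|v_k\|$, we have
\[
\|T(t)-\wt T(t)\|\le\delta L\sum_{k=1}^\infty\big(e^{-\lambda_{2k-1}t}-e^{-\lambda_{2k}t}\big)\theta_k.
\]
The weights in this sum are nonnegative, add up to at most $1$, and tend to $0$ individually as $t\downarrow0$. Since $\theta_k\to0$, the right-hand side tends to $0$ as $t\downarrow0$. It is also at most $\epsilon$ if we choose $\delta:=\epsilon/L$.

Suppose that $W$ is a matching transformation, and put $b_k:=u_k^*(Wu_k)$. Since $\Pi_{2k-1}u_k=u_k$, Lemma~\ref{lem:tri} with $n=2k-1$ gives
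\begin{equation}\label{eq:Wu}
Wu_k=P_{k-1}Wu_k+b_k\wt u_k+O(\theta_k^2).
\end{equation}
The same lemma with $n=2k-2$ shows that
\[
u_k^*W^{-1}P_{k-1}=u_k^*(I-\Pi_{2k-2})W^{-1}\wt\Pi_{2k-2}=O(\theta_k^2).
\]
Applying $u_k^*W^{-1}$ to \eqref{eq:Wu}, we obtain $1=b_ku_k^*(W^{-1}\wt u_k)+O(\theta_k^2)$. The numbers $u_k^*(W^{-1}\wt u_k)$ are bounded, and hence $\liminf_k|b_k|>0$. Applying $v_k^*$ to \eqref{eq:Wu}, we obtain
\[
v_k^*(Wu_k)=\delta\theta_kb_k+O(\theta_k^2).
\]
This contradicts Lemma~\ref{lem:geo}(c).
\end{proof}

Relatively bounded and Miyadera-Voigt perturbations preserve the domain. For a Desch-Schappacher perturbation, the perturbed resolvent is an invertible operator times the original one \cite[Lemma~2.3]{W}, so a matching transformation exists. Hence the generators $\wt A$ of Theorem~\ref{thm:B} are not similar to a perturbation of $A$ from any of these three classes.

\begin{proof}[Proof of Theorem~\ref{thm:D}]
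Choose $N\ge1$ and $w_0\ge0$ such that both semigroups are bounded by $Ne^{w_0t}$. For $w>w_0$ and $\lambda\ge0$, set
\[
R_\lambda:=R(w+\lambda,A),\qquad\wt R_\lambda:=R(w+\lambda,\wt A),\qquad G_\lambda:=\wt R_\lambda-R_\lambda.
\]
Then $\|\lambda R_\lambda\|,\|\lambda\wt R_\lambda\|\le N$. The function $t\mapsto\|T(t)-\wt T(t)\|$ is lower semicontinuous and hence measurable, and Tonelli's theorem gives
\[
\int_0^\infty\|G_\lambda\|\,d\lambda\le\int_0^\infty e^{-wt}\|T(t)-\wt T(t)\|\,\frac{dt}{t}=:\gamma(w).
\]
By \eqref{eq:dini} and dominated convergence, $\gamma(w)$ is finite and tends to $0$ as $w\to\infty$. Since $dR_\lambda/d\lambda=-R_\lambda^2$, and likewise for $\wt R_\lambda$,
\[
G_0=\int_0^\infty(\wt R_\lambda^2-R_\lambda^2)\,d\lambda=\int_0^\infty(G_\lambda R_\lambda+\wt R_\lambda G_\lambda)\,d\lambda.
\]
The resolvent identity gives $R_\lambda=(I-\lambda R_\lambda)R_0$ and $\wt R_\lambda=\wt R_0(I-\lambda\wt R_\lambda)$. Therefore $G_0=Y_1R_0+\wt R_0Y_2$, where
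\[
Y_1:=\int_0^\infty G_\lambda(I-\lambda R_\lambda)\,d\lambda,\qquad
Y_2:=\int_0^\infty(I-\lambda\wt R_\lambda)G_\lambda\,d\lambda.
\]
Both operators have norm at most $(N+1)\gamma(w)$. The assertion follows from Lemma~\ref{lem:match}(b) with $w$ sufficiently large.
\end{proof}

The following example shows that the Dini condition is not an artifact of the proof.

\begin{example}\label{ex:dini}
Let $X:=c_0\oplus\ell^1$ with the sum norm. Let $\Lambda:=\diag(2^n)$ and $\Theta:=\diag(\theta_n)$, where $(\theta_n)_{n\ge1}$ is any bounded nonnegative sequence. Define
\[
T(t):=\begin{bmatrix}e^{-t\Lambda}&0\\0&e^{-t\Lambda}\end{bmatrix},\qquad
\wt T(t):=\begin{bmatrix}e^{-t\Lambda}&0\\t\Theta\Lambda e^{-t\Lambda}&e^{-t\Lambda}\end{bmatrix}.
\]
Then $\|T(t)-\wt T(t)\|=\sum_n\theta_n2^nte^{-2^nt}$, which is bounded and decays exponentially as $t\to\infty$. The semigroup law and strong continuity can be checked on finitely supported sequences. The integral in \eqref{eq:dini} equals $\sum_n\theta_n(1-e^{-2^n\tau})$, so \eqref{eq:dini} is equivalent to $\sum_n\theta_n<\infty$. We show that this condition is also necessary for the existence of a matching transformation $W$.

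The resolvents at $0$ are
\[
R=\begin{bmatrix}\Lambda^{-1}&0\\0&\Lambda^{-1}\end{bmatrix},\qquad
\wt R=\begin{bmatrix}\Lambda^{-1}&0\\\Theta\Lambda^{-1}&\Lambda^{-1}\end{bmatrix}.
\]
Take $V$ as in Lemma~\ref{lem:match}(a), and write $W':=W^{-1}$ and $V':=V^{-1}$. The $(2,1)$ entry of $WR=\wt RV$ and the $(1,1)$ entry of $RV'=W'\wt R$ read
\[
W_{21}\Lambda^{-1}=\Theta\Lambda^{-1}V_{11}+\Lambda^{-1}V_{21},\qquad
\Lambda^{-1}V'_{11}=W'_{11}\Lambda^{-1}+W'_{12}\Theta\Lambda^{-1}.
\]
Multiply the first equation by $V'_{11}$ from the right, insert the second, and use $V_{11}V'_{11}=I-V_{12}V'_{21}$. Denoting the $n$th diagonal entry of an operator by $[\,\cdot\,]_n$, we obtain
\[
\theta_n\big(1-[V_{12}V'_{21}]_n-[W_{21}W'_{12}]_n\big)=[W_{21}W'_{11}-V_{21}V'_{11}]_n.
\]
By Pitt's theorem, every bounded operator from $c_0$ to $\ell^1$ is compact. Hence $V_{12}V'_{21}$ and $W_{21}W'_{12}$ are compact, and their diagonal entries tend to $0$. The right-hand side is the diagonal of a bounded operator from $c_0$ to $\ell^1$. It is absolutely summable, by averaging over signs as in Case~2 of Lemma~\ref{lem:geo}. Thus $\sum_n\theta_n<\infty$.

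In particular, the choice $\theta_n=1/n$ shows that $\|T(t)-\wt T(t)\|=O(1/|\log t|)$ as $t\downarrow0$ cannot replace \eqref{eq:dini}.
\end{example}

\section{Examples}
We illustrate the Hilbert space results with two perturbations that can change the domain of the generator. In the first, a matching transformation can be written down explicitly.

\begin{example}[Reflection at the boundary]
On $X:=L^2(0,1)$ and for $|r|<1$, define $A_rf:=f'$ with
\[
\dom(A_r):=\{f\in H^1(0,1):f(1)=rf(0)\}.
\]
For $0<t\le1$, the corresponding semigroup is given by $(T_r(t)f)(\xi)=f(\xi+t)$ if $\xi+t\le1$, and by $rf(\xi+t-1)$ otherwise. Hence $\|T_r(t)-T_0(t)\|=|r|$ for these $t$. For $r\ne0$, the Dini condition fails and $T_0(t)$ is not a group, but Theorem~\ref{thm:H} applies.

Let $(Jf)(\xi):=f(1-\xi)$ and $W:=I+rJ$. This operator is invertible on both $L^2(0,1)$ and $H^1(0,1)$, and
\[
(Wf)(1)-r(Wf)(0)=(1-r^2)f(1),\qquad(Wf)'=(I-rJ)f'.
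\]
Thus $W$ is a matching transformation for $(A_0,A_r)$, with $D_W=-2r(I+rJ)^{-1}JA_0$.
\end{example}

\begin{example}[Measurable diffusion coefficients]
Let $\Omega\subset\mathbb{R}^n$ be a bounded domain with smooth boundary. Let $A$ be the Dirichlet Laplacian on $L^2(\Omega)$, with domain $H^2(\Omega)\cap H^1_0(\Omega)$. Let $\wt A:=\operatorname{div}(a\nabla\,\cdot\,)$ be defined by its form on $H^1_0(\Omega)$, where $a$ is a measurable real symmetric matrix function with $c^{-1}I\le a\le cI$ and $c>1$. The form inequalities give
\[
R(\lambda,cA)\le R(\lambda,\wt A)\le R(\lambda,c^{-1}A)\qquad\forall\lambda>0.
\]
By the spectral theorem for $A$, the inequality \eqref{eq:res} holds with
\[
\epsilon=\sup_{s>0}\Big(\frac1{1+s}-\frac1{1+cs}\Big)=\frac{\sqrt c-1}{\sqrt c+1}<1.
\]
Theorem~\ref{thm:res} yields
\[
\wt A=VAW^{-1},\qquad\|V-I\|,~\|W-I\|\le\frac{c-1}{c+1}.
\]
In particular, $W$ maps $H^2(\Omega)\cap H^1_0(\Omega)$ onto $\dom(\wt A)$. This requires no regularity of $a$ and no smallness of $c-1$.
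\end{example}

\section{Concluding remarks}
On a Hilbert space, uniform closeness of two semigroups on a sampling interval makes their generators differ by a small relatively bounded perturbation, up to a small change of variables. For analytic semigroups on such a space, the perturbations studied in \cite{WY} therefore account for all uniformly close semigroups. The corresponding statement fails on every non-Hilbertian space with an unconditional basis, while the Dini condition gives a converse on all Banach spaces. We do not know whether the converse characterizes Hilbert spaces among all Banach spaces with a Schauder basis.

\end{document}
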